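\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fp}{\mathfrak p}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Robust finite-time stabilization of degenerate singular and heat equations by impulse control: a cubic law for the sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-time stabilization when the impulses are executed inexactly and an unknown source acts in the control region. We treat one-dimensional degenerate singular parabolic equations, controlled from any proper subinterval, and the Dirichlet heat equation in a smooth bounded domain, controlled from a smooth interior region. The state is measured exactly at times $t_k\uparrow T$, and one impulse is applied between consecutive measurements. We prove that impulses of finite energy can bring the state to zero at time $T$, whatever the square integrable source, if and only if $t_{k+1}-t_k=O((T-t_k)^3)$. A linear feedback then achieves this, and it also tolerates a small fixed relative error in the profile and the timing of every impulse. If $(t_{k+1}-t_k)/(T-t_k)^3\to\infty$, as for geometric sampling times, no strategy tolerates a fixed relative error in the profiles. For errors that are relatively small at every point, such as rounding errors, the critical rate for $T-t_k$ is $k^{-1}$ instead of $k^{-1/2}$.
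\end{abstract}

\section{Introduction}\label{sec1}

Fix $T>0$ and sampling times $0=t_0<t_1<\cdots$ with $t_k\to T$. At time $t_k$ a controller measures the state of a parabolic equation in a domain $\Omega$. It then orders an impulse $h_k\in L^2(\omega)$ for the midpoint $\tau_k=(t_k+t_{k+1})/2$. We suppose that the order is carried out imperfectly: the impulse delivered is $h_k+e_k$, and it arrives at a time $\tau_k'\in(t_k,t_{k+1})$. An unknown source $d$ also acts in $\omega$. The state therefore solves
\begin{equation}\label{sys}
\begin{cases}
\partial_t y-Ay=\one_\omega d, & t\in(0,T)\setminus\{\tau_k':k\ge0\},\\
y(\tau_k')=y(\tau_k'^{\,-})+\one_\omega(h_k+e_k), & k\ge0,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
We ask for which sequences $(t_k)$ the controller can still force $y(t)\to0$ in $L^2(\Omega)$ as $t\to T^-$. Throughout the paper, one of the following two assumptions is in force.
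\begin{itemize}
\item[(D)] \emph{Degenerate singular equation.} Here $\Omega=(0,1)$ and $\omega\ne\Omega$ is a nonempty open subinterval. The operator is $Av=(x^\alpha v_x)_x+\mu x^{-\beta}v$, where $0\le\alpha<2$ and
\[
\text{either}\quad 0<\beta<2-\alpha,\ \ \mu\in\R,\qquad\text{or}\quad \beta=2-\alpha,\ \ \mu\le\mu(\alpha):=\tfrac14(1-\alpha)^2 .
\]
We take the Friedrichs realization. This is the usual meaning of the Dirichlet condition at $1$ and of the weakly or strongly degenerate condition at $0$.
\item[(H)] \emph{Heat equation.} Here $\Omega\subset\R^n$ is bounded, connected and smooth, $A$ is the Dirichlet Laplacian, and $\omega$ is a nonempty smooth open set with $\overline\omega\subset\Omega$.
\end{itemize}

For the heat equation with controls acting continuously in time, finite-time stabilization was obtained by Coron and Nguyen \cite{CN} in dimension one and by Xiang \cite{X} in any dimension. A linear quadratic approach to quantitative stabilization is developed in \cite{XXZ}. Finitely many impulses do not give null controllability \cite{QW}, but impulse feedback gives rapid stabilization \cite{PWX}. Buffe and Phung \cite{BP} obtained finite-time stabilization, for a degenerate operator, by letting the impulses accumulate at $T$. Their scheme was adapted to dynamic boundary conditions in \cite{CGMZ}. Burq and Moyano \cite{BM} proved open-loop null controllability for impulse times whose gaps shrink at most geometrically.

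Our starting point is the work of Zouhair, El Guermai and Ouelddris \cite{ZEO}. They consider degenerate singular operators with $\omega=(0,a)$ and $t_k=T(1-b^{-k})$, $b>1$. Using the observation estimate of \cite{MMOS}, they construct a feedback $h_k=\mathcal L_ky(t_k)$ with $\|y(t)\|\le Ce^{-c/(T-t)}\|y_0\|$. In \cite{BP,CGMZ,ZEO} the impulses are exact and there is no source.

For ordinary differential equations, a main attraction of prescribed-time feedback is that it removes unknown disturbances entering through the control channel \cite{SWHK}. Relative errors in the input are also a standard model of quantization \cite{EM,FX}. Robust fixed-time stabilization in Hilbert spaces is studied in \cite{LRC}, with an application to a heat equation in which finitely many modes are actuated. A localized actuator raises a further difficulty. A perturbation diffuses out of $\omega$ before the next impulse can respond, and cancelling a state outside $\omega$ in time $s$ may cost $e^{c/s}$. To our knowledge, it was not known whether the finite-time impulse schemes can be made robust at all. We show that they can, and we determine how often the state must be sampled.

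Set
\[
s_k=T-t_k,\qquad \ell_k=t_{k+1}-t_k,\qquad M_k=\frac{\ell_k}{s_k^3}.
\]

\begin{definition}
A \emph{strategy} is any rule that determines $h_k$ from $y_0$, from $d|_{(0,t_k)}$ and from $(e_j,\tau_j')_{j<k}$. It may be nonlinear and discontinuous. A \emph{linear feedback} is a strategy $h_k=\mathcal L_ky(t_k)$, where $\mathcal L_k:L^2(\Omega)\to L^2(\omega)$ is bounded and linear. For $\eps\in(0,1)$, the errors have \emph{size $\eps$} if
\[
\|e_k\|_{L^2(\omega)}\le\eps\|h_k\|_{L^2(\omega)}\quad\text{and}\quad|\tau_k'-\tau_k|\le\eps\ell_k/2\qquad\text{for all }k.
\]
They are \emph{pointwise errors of size $\eps$} if, in addition, $|e_k(x)|\le\eps|h_k(x)|$ almost everywhere. The \emph{energy} of the impulses is
\[
\mathcal E(h)=\sum_{k\ge0}\ell_k^{-1}\|h_k\|_{L^2(\omega)}^2 .
\]
\end{definition}

The energy is the squared $L^2$ norm of the distributed control that delivers each $h_k$ at a constant rate over $(t_k,t_{k+1})$. We write $\|d\|_2$ for the norm of $L^2(0,T;L^2(\omega))$. Our main result is the following.

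\begin{theorem}\label{thmA}
Assume \textup{(D)} or \textup{(H)}. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\sup_{k\ge0}\frac{t_{k+1}-t_k}{(T-t_k)^3}<\infty$.
\item[(ii)] For every $K>0$ there are $\eps\in(0,1)$, $C>0$ and a linear feedback such that
\begin{equation}\label{main}
\|y(t)\|\le C\Bigl(e^{-\frac K{T-t}}\|y_0\|+\sqrt{T-t}\,\|d\|_2\Bigr)\quad(0\le t<T),
\qquad
\mathcal E(h)\le C\bigl(\|y_0\|^2+\|d\|_2^2\bigr)
\end{equation}
for all $y_0\in L^2(\Omega)$, all $d\in L^2(0,T;L^2(\omega))$ and all errors of size $\eps$.
\item[(iii)] For some $y_0$ there is a strategy which, when $e_k=0$ and $\tau_k'=\tau_k$, gives $\mathcal E(h)<\infty$ and $\lim_{t\to T^-}y(t)=0$ for every $d\in L^2(0,T;L^2(\omega))$.
\end{itemize}
If $M_k\to0$, then any $\eps\in(0,1)$ can be prescribed in \textup{(ii)}.
\end{theorem}

The exponent three does not come from the choice of energy. The next theorem puts no restriction on the size of the impulses.

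\begin{theorem}\label{thmB}
Assume \textup{(D)} or \textup{(H)}, and suppose that $M_k\to\infty$. There is $c>0$, depending only on $A$ and $\omega$, such that the following holds for every strategy, with $\tau_k'=\tau_k$.
\begin{itemize}
\item[(a)] Let $y_0\ne0$ and $d=0$. There are errors with $\|e_k\|_{L^2(\omega)}\le e^{-c\sqrt{M_k}}\|h_k\|_{L^2(\omega)}$ for which $y(t)\not\to0$.
\item[(b)] Let $y_0$ be arbitrary and $e_k=0$. There is a source with $\|d(t)\|_{L^2(\omega)}\le\ell_k^{-1}e^{-c\sqrt{M_k}}$ on each $(t_k,t_{k+1})$ for which $y(t)\not\to0$.
\end{itemize}
These perturbations can be taken to vanish before any prescribed $t_{k_0}$. In particular, for no $\eps>0$ does a strategy steer a nonzero state to zero under all errors of size $\eps$.
\end{theorem}

Sparser sampling is possible when the errors follow the profile of the impulse and the source stays away from $\partial\omega$.

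\begin{theorem}\label{thmC}
Assume \textup{(D)} or \textup{(H)}, and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] Let $K>0$ and let $\omega_0\Subset\omega$ be open and nonempty. There is $\eta>0$ with the following property. If $\limsup_k\ell_k/s_k^2<\eta$, then some linear feedback satisfies \eqref{main} for all $y_0$, all $d\in L^2(0,T;L^2(\omega_0))$ and all pointwise errors of size $\eps$.
\item[(b)] There is $c>0$, depending only on $A$ and $\omega$, with the following property. Suppose that $\limsup_k ks_k<c/\log(1/\eps)$, $d=0$ and $\tau_k'=\tau_k$. Then for every strategy and every $y_0\neq0$ there are errors $e_k=\pm\eps h_k$ for which $y(t)\not\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $T-t_k=T(k+1)^{-r}$ with $r>0$, so that $M_k$ is of order $k^{2r-1}$. All square integrable sources in $\omega$ can be rejected if and only if $r\le1/2$. The same condition is necessary and sufficient for tolerating errors of some fixed size. Pointwise errors of any size $\eps<1$ are tolerated when $r<1$, and no size is tolerated when $r>1$. For example, when $r<1$ the state still reaches zero exactly if every value $h_k(x)$ is rounded to the nearest signed power of $2$.

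For the times $t_k=T(1-b^{-k})$ of \cite{ZEO}, $M_k$ is of order $b^{2k}$. Relative errors of order $\exp(-c'b^k)$ then suffice to defeat every feedback.
\end{remark}

The cube has a simple origin. On a time interval $(s/2,s)$, the restriction to $\omega$ of a free solution is close to a polynomial in time of degree $n\approx1/s$. A perturbation occurring at time $T-s$ can be cancelled only by later impulses. By duality, one must recover this polynomial near the \emph{endpoint} $s$ from samples lying on one side of it. The relevant scale is then the one in Markov's inequality, namely $s/n^2\approx s^3$.

Several tools are borrowed. Lemma \ref{poly} is an $L^2$ variant of the estimates of Coppersmith and Rivlin \cite{CR}. The feedback comes from the game approach to $H^\infty$ control \cite{BB} and a small gain argument. The reduction of a causal problem to a family of truncated inequalities goes back to Arveson \cite{Ar}. The obstructions use Kannai's formula \cite{Ka}, whose role in control theory is discussed in \cite{Mi}, and Gaussians with complex centers, which also appear in \cite{DE}. The main new ingredients are the one-sided sampling inequality of Lemma \ref{sampling} and the solutions of Proposition \ref{needle}, which show that its scale is optimal.

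Section \ref{sec2} contains the functional setting and an observability inequality. In case (D), this inequality does not require $\omega$ to touch the degeneracy point. Section \ref{sec3} constructs the feedback, and Section \ref{sec4} proves the negative results.

\section{Functional setting}\label{sec2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_U$ for the norm of $L^2(U)$. Functions on $\omega$ are extended by zero. All functions are real, except when a parameter is taken complex. In both cases $Av=\dv(a\nabla v)+Vv$, where $a>0$ and $V$ are smooth in $\Omega$, and $-A$ is associated with the closure of the form
\[
\fq(v)=\int_\Omega\bigl(a|\nabla v|^2-Vv^2\bigr)\dd x,\qquad v\in C_c^\infty(\Omega).
\]

In case (D), write $\fq=\fq_0-\fp$, where $\fp=0$ if $\beta=2-\alpha$ and $\fp(v)=\mu\int_0^1x^{-\beta}v^2\dd x$ otherwise. With $w=x^{(\alpha-1)/2}v$, integration by parts gives
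\[
\fq_0(v)\ge\int_0^1\bigl(x^\alpha v'^2-\mu(\alpha)x^{\alpha-2}v^2\bigr)\dd x
=\int_0^1xw'^2\dd x=\int_0^1x^{\alpha-2}\Bigl(xv'+\frac{\alpha-1}2v\Bigr)^2\dd x .
\]
Since $w(1)=0$ and $x^{\alpha-2}\ge1$, it follows that
\begin{equation}\label{hardy}
v(x)^2\le x^{1-\alpha}\log(1/x)\,\fq_0(v),\qquad \|xv'+v/2\|\le\fq_0(v)^{1/2}+\|v\|.
\end{equation}
The function $x^{1-\alpha-\beta}\log(1/x)$ is integrable when $\beta<2-\alpha$. Splitting the integral defining $\fp$ near $0$, we recover a consequence of the improved Hardy inequality of \cite{V}:
\begin{equation}\label{small}
|\fp(v)|\le\theta\,\fq_0(v)+C_\theta\|v\|^2\qquad\text{for every }\theta>0.
\end{equation}
The bounds \eqref{hardy} also show that the form domain embeds compactly in $L^2(0,1)$.

Thus, in both cases, there is $\delta\ge0$ with $B:=\delta-A\ge1$, and there is an orthonormal basis $(\phi_j)$ with $-A\phi_j=\lambda_j\phi_j$ and $\lambda_j\uparrow\infty$. We have $\|\nabla v\|_{U}\le C_U\|B^{1/2}v\|$ for every $U\Subset\Omega$. Multiplication by a bounded smooth function whose gradient has compact support in $\Omega$ preserves the form domain and $D(A)$.

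For $d\in L^2_{\rm loc}([0,T);L^2(\omega))$, the solution of \eqref{sys} is
\begin{equation}\label{mild}
y(t)=e^{tA}y_0+\int_0^te^{(t-t')A}d(t')\dd t'+\sum_{\tau_k'\le t}e^{(t-\tau_k')A}(h_k+e_k),\qquad 0\le t<T.
\end{equation}
From now on, $u(t)=e^{tA}u_0$ denotes a free solution with $u_0\in L^2(\Omega)$. Put
\[
\sigma_k=T-\tau_k,\qquad\sigma_k'=T-\tau_k',\qquad\Delta_k=(s_{k+1},s_k),\qquad z_k(u)=\langle y(t_k),u(s_k)\rangle.
\]
We call $\Delta_k$ the $k$th \emph{cell}. It has length $\ell_k$ and midpoint $\sigma_k$. By self-adjointness,
\begin{equation}\label{dual}
z_{k+1}(u)-z_k(u)=\langle h_k+e_k,u(\sigma_k')\rangle+\int_{\Delta_k}\langle d(T-t),u(t)\rangle\dd t .
\end{equation}

\subsection{Observability from an arbitrary open set}

\begin{lemma}\label{obs}
For every nonempty open set $U\subset\Omega$ there is $C>0$ such that all free solutions satisfy
\[
\|u(t)\|^2\le Ce^{C/t}\int_0^t\|u(s)\|_U^2\dd s,\qquad0<t\le T.
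\]
\end{lemma}

\begin{proof}
In case (H) this is proved in \cite{FZ}. Consider case (D). We first show that, for large $\lambda$, every $v\in D(A)$ satisfies
\begin{equation}\label{resolvent}
\lambda\|v\|^2\le C\bigl(\|F\|^2+v'(1)^2\bigr),\qquad\text{where }F=(A+\lambda)v.
\end{equation}
The function $E=x^\alpha v'^2+\lambda v^2$ satisfies $E(1)=v'(1)^2$ and $E'=2v'F-2Vvv'-\alpha x^{\alpha-1}v'^2$. Hence, for each $x_0>0$ and uniformly in $\lambda\ge1$,
\begin{equation}\label{gronwall}
|E'|\le CE+F^2\qquad\text{on }[x_0,1].
\end{equation}
By Gronwall's lemma, $E$ is bounded on $[1/2,1]$ by the right side of \eqref{resolvent}.

Let $g=\chi v$, where $\chi$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[3/4,1]$. Put $G=-(A+\lambda)g$. Then $\|G\|^2$ is also bounded by the right side of \eqref{resolvent}. We now use the dilation proof of the virial theorem \cite{W}. For small $|\theta|$, the functions $g_\theta(x)=e^{\theta/2}g(e^\theta x)$ form a continuous curve in the form domain. By scaling,
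\[
\langle G,g_\theta-g_{-\theta}\rangle=(e^{(2-\alpha)\theta}-1)\,\fq_0(g,g_{-\theta})-(e^{\beta\theta}-1)\,\fp(g,g_{-\theta}).
\]
The curve is differentiable in $L^2$ by \eqref{hardy}. Dividing by $\theta$ and letting $\theta\to0$ gives
\[
2\langle G,xg'+g/2\rangle=(2-\alpha)\fq_0(g)-\beta\fp(g).
\]
With \eqref{hardy} and \eqref{small}, this yields $\fq_0(g)\le C(\|G\|^2+\|g\|^2)$. Therefore
\[
\lambda\|g\|^2=\fq(g)-\langle G,g\rangle\le C(\|G\|^2+\|g\|^2),
\]
and \eqref{resolvent} follows for large $\lambda$.

The eigenvalues are simple, because $1$ is a regular endpoint. Apply \eqref{resolvent} with $\lambda=\lambda_j$ to a nonzero combination $v$ of $\phi_j$ and $\phi_{j+1}$ with $v'(1)=0$. This gives $\lambda_{j+1}-\lambda_j\ge c\sqrt{\lambda_j}$ for large $j$.

Next take $v=\phi_j$. By \eqref{resolvent} and \eqref{gronwall}, $E\ge c\lambda_j$ on the support of a fixed nonzero $\chi_1\in C_c^\infty(U)$. Testing the eigenvalue equation against $\chi_1^2\phi_j$ gives $\int\chi_1^2E\le C\lambda_j\|\phi_j\|_U^2$. No eigenfunction vanishes on $U$, so $\inf_j\|\phi_j\|_U>0$.

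Adding a constant to $A$, we may assume that $\lambda_1>0$. Then $\inf_j(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j})>0$. Under this gap condition, for $0<t\le T$, the functions $e^{-\lambda_js}$ have a biorthogonal family in $L^2(0,t)$ with norms at most $Ce^{C/t+C\sqrt{\lambda_j}}$; see \cite{CMV}. Pairing $u|_U$ with this family, we obtain
\[
|\langle u_0,\phi_j\rangle|\le Ce^{C/t+C\sqrt{\lambda_j}}\|u\|_{L^2(0,t;L^2(U))}.
\]
Finally, $\sum_je^{C\sqrt{\lambda_j}-\lambda_jt}\le C'e^{C'/t}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{uc}
If a free solution vanishes on a nonempty open set at one positive time, then $u_0=0$. Consequently, if $y_0\ne0$, $d=0$ and only finitely many delivered impulses are nonzero, then $y(t)\not\to0$ as $t\to T^-$.
\end{lemma}

\begin{proof}
If $u(t)=0$ on $U$, then $A^ju(t)=0$ on $U$ for all $j$. By analyticity in time, $u$ vanishes on $U$ at all positive times. Lemma \ref{obs} and the injectivity of $e^{TA}$ give $u_0=0$. Taking $U=\Omega\setminus\overline\omega$, we see by induction that the state is nonzero after each impulse. The second assertion follows, again by injectivity.
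\end{proof}

\section{Finite-time stabilization}\label{sec3}

Fix $K>0$ and set $\kappa=8K$. Let $p\ge\kappa$ be a smooth function on $\Omega$ that is constant outside a compact set. We take $p\equiv\kappa$ for Theorem \ref{thmA} and a nonconstant $p$ for Theorem \ref{thmC}. To a free solution $u$ we associate
\[
f(t)=\one_\omega e^{-p/t}u(t),\qquad I(s)=\int_0^s\|f(t)\|^2\dd t,\qquad S_k=\sum_{j\ge k}\ell_j\|f(\sigma_j)\|^2,
\]
and
\[
F_j=\Bigl(\int_{\Delta_j}\|f\|^2\dd t\Bigr)^{1/2},\qquad D_j=\ell_j\Bigl(\int_{\Delta_j}\|f'\|^2\dd t\Bigr)^{1/2}.
\]
The functions $f$ and $f'$ are bounded by $C\|u_0\|$ on $(0,T]$ and tend to zero at $0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cell}
\bigl|\sqrt{\ell_j}\,\|f(t)\|-F_j\bigr|\le D_j,\qquad t\in\Delta_j.
\end{equation}
Lemma \ref{obs}, applied on $(s/2,s)$, gives
\begin{equation}\label{wobs}
\|u(s)\|^2\le Ce^{C/s}I(s),\qquad0<s\le T.
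\end{equation}
Our first aim is to bound $I(s_k)$ by $S_{k+1}$ with a constant independent of $k$.

\begin{lemma}\label{poly}
For every $M\ge1$ there are $C_M$ and $L_M$ with the following property. Let $n\ge1$ and let $P$ be a polynomial of degree at most $n$ with coefficients in a Hilbert space. Cut $[-1,1]$ into $L\ge L_M$ consecutive intervals $J_1,\dots,J_L$ of equal length $\theta\le M/n^2$, and choose $x_i\in J_i$. Then
\[
\int_{-1}^1\|P\|^2\dd x\le C_M\,\theta\sum_{i=2}^{L-1}\|P(x_i)\|^2.
\]
\end{lemma}

\begin{proof}
Normalize the left side to $1$ and expand $P$ in the Legendre polynomials $P_j$. Their differential equation gives $\int_{-1}^1(1-x^2)\|P'\|^2\dd x\le n(n+1)$. Moreover, for $j\le n$ and $\zeta\in\mathbb C$,
\[
|P_j(1+\zeta)|=\Bigl|\sum_{i\le j}\frac{(j+i)!}{(j-i)!\,i!^2}\Bigl(\frac\zeta2\Bigr)^i\Bigr|\le\sum_{i\ge0}\frac{(n^2|\zeta|)^i}{i!^2}\le e^{2n\sqrt{|\zeta|}}.
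\]
Since the functions $\sqrt{j+1/2}\,P_j$ are orthonormal, we get $\|P(1+\zeta)\|\le2ne^{2n\sqrt{|\zeta|}}$.

Let $m=\lceil16M\rceil$. For $m<i\le L-m$ we have $1-x^2\ge m\theta$ on $J_i$, and
\[
\int_{J_i}\|P\|^2\le2\theta\|P(x_i)\|^2+2\theta^2\int_{J_i}\|P'\|^2.
\]
The last terms add up to at most $2\theta n(n+1)/m\le1/4$.

To treat the $m$ intervals next to $1$, put $g(z)=\sqrt\theta\,P(1-\theta z)$. Then $\|g(z)\|\le2\sqrt M e^{2\sqrt{M|z|}}$ on $\mathbb C$. Let $q\ge m$ and suppose that $L>2q$. Every second sample gives a node $z_l\in[2l-1,2l]$, $1\le l\le q$, and these nodes are at distance at least $1$ from each other. Lagrange interpolation, with Hermite's remainder formula on the circle $|z|=6q$, yields
\[
\|g(z)\|\le C_q\max_l\|g(z_l)\|+3\sqrt M\,2^{-q}e^{2\sqrt{6Mq}},\qquad0\le z\le m.
\]
The last term tends to zero as $q\to\infty$. We can therefore fix $q=q(M)$ so that
\[
\int_{1-m\theta}^1\|P\|^2\dd x=\int_0^m\|g\|^2\dd z\le C_M\,\theta\sum_{i=2}^{L-1}\|P(x_i)\|^2+\frac18 .
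\]
The same estimate holds at $-1$. The three error terms add up to $1/2$ and can be absorbed.
\end{proof}

\begin{lemma}\label{sampling}
Let $p\equiv\kappa$. Then
\begin{equation}\label{markov3}
\int_0^st^6\|f'(t)\|^2\dd t\le CI(s),\qquad0<s\le T.
\end{equation}
If $\sup_jM_j<\infty$, there are $C$ and $k_0$, independent of $u$, such that
\begin{equation}\label{onesided}
I(s_k)\le CS_{k+1}\qquad\text{for all }k\ge k_0.
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ is holomorphic for $\re z>0$. On the disc $|z-s|\le7s/8$, estimate \eqref{wobs} gives
\[
\|f(z)\|\le C\|u(s/8)\|\le Ce^{C/s}I(s)^{1/2}.
\]
Let $P$ be the Taylor polynomial of $f$ at $s$ of degree $n=\lceil C_1/s\rceil$. If $C_1$ is large enough, independently of $s$ and $u$, Cauchy's estimates give
\begin{equation}\label{taylor}
\|f-P\|+\|f'-P'\|\le I(s)^{1/2}\qquad\text{on }[s/2,s].
\end{equation}
The $L^2$ Markov inequality \cite{HST} states that $\|P'\|_{L^2(J)}\le Cn^2|J|^{-1}\|P\|_{L^2(J)}$ on any interval $J$. It extends to vector polynomials by expansion in an orthonormal basis. Hence
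\[
\int_{s/2}^st^6\|f'\|^2\dd t\le C\int_{s/2}^s\|f\|^2\dd t+CsI(s).
\]
Replacing $s$ by $2^{-i}s$ and summing over $i\ge0$ proves \eqref{markov3}.

Now let $M\ge1$ bound the $M_j$, let $k$ be large, and let $s=2^{-i}s_k$. We have $s_j\le2s_{j+1}$ for $j\ge k$, so every cell that meets $[s/2,s]$ has length at most $8Ms^3$. Cut $[s/2,s]$ into equal intervals $J$ with $32Ms^3\le|J|\le64Ms^3$. The cells contained in $J$ cover at least half of $J$. One of their midpoints, say $x_J$, therefore satisfies
\[
|J|\,\|f(x_J)\|^2\le2\sum_{\Delta_j\subset J}\ell_j\|f(\sigma_j)\|^2.
\]
After rescaling $[s/2,s]$ to $[-1,1]$, the intervals have length at most $256Ms^2\le M'/n^2$, with $M'$ independent of $s$. Their number tends to infinity as $s\to0$. So Lemma \ref{poly} applies when $k$ is large. It does not use the two end intervals, and $\Delta_k$ is contained in none of the others. With \eqref{taylor} we obtain
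\[
\int_{s/2}^s\|f\|^2\dd t\le C\sum_{j>k,\ \Delta_j\subset[s/2,s]}\ell_j\|f(\sigma_j)\|^2+CsI(s).
\]
Summing over $i\geq0$ gives $I(s_k)\le CS_{k+1}+2Cs_kI(s_k)$. The last term is absorbed for large $k$.
\end{proof}

A weight that varies in space improves the exponent in \eqref{markov3}.

\begin{lemma}\label{shaped}
Let $\omega_0\Subset\omega$ be open and nonempty. One can choose $p$, with $p=\kappa$ on $\omega_0$, so that
\begin{equation}\label{markov2}
\int_0^st^4\|f'(t)\|^2\dd t\le CI(s),\qquad0<s\le T.
\end{equation}
\end{lemma}

\begin{proof}
Take $p$ equal to a constant $\kappa'$ outside a compact subset of $\omega$, and put $v=e^{-p/t}u$. Lemma \ref{obs}, applied on $\omega_0\times(t/2,t)$, gives
\[
\|v(t)\|_{\Omega\setminus\omega}^2\le Ce^{(C+4\kappa-2\kappa')/t}I(t),
\]
with $C$ independent of $\kappa'$. Fix $\kappa'$ so that the exponent is negative. Then $\int_0^s\|v\|^2\dd t\le CI(s)$.

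The function $v$ satisfies
\[
v'-Av=2t^{-1}a\nabla p\cdot\nabla v+t^{-1}\dv(a\nabla p)\,v+t^{-2}(p+a|\nabla p|^2)\,v.
\]
Since $\nabla p$ has compact support, $w=t^2v$ satisfies
\[
\|w'+Bw\|^2\le C\bigl(\|v\|^2+t^2\|B^{1/2}v\|^2\bigr)\le C\|v\|^2+\tfrac12\|Bw\|^2.
\]
On the other hand,
\[
\int_0^s\|w'+Bw\|^2\dd t=\int_0^s\bigl(\|w'\|^2+\|Bw\|^2\bigr)\dd t+\|B^{1/2}w(s)\|^2.
\]
Thus $\int_0^s\|w'\|^2\dd t\le CI(s)$, which implies \eqref{markov2}.
\end{proof}

\begin{lemma}\label{dense}
Let $\nu\in\{2,3\}$, and suppose that $\int_0^st^{2\nu}\|f'\|^2\dd t\le C_0I(s)$ for $0<s\le T$. If $\ell_j\le\eta s_j^\nu$ and $s_j\le2s_{j+1}$ for all $j\ge k$, then
\[
\sum_{j\ge k}D_j^2\le C\eta^2I(s_k),\qquad S_{k+1}\ge(1-C\eta)I(s_k),
\]
where $C$ depends only on $C_0$ and $T$.
\end{lemma}

\begin{proof}
The first bound holds because $\ell_j\le8\eta t^\nu$ on $\Delta_j$. Integrating the derivative of $t^\nu\|f\|^2$ gives $t^\nu\|f(t)\|^2\le CI(t)$. Hence $I(s_{k+1})\ge(1-C\eta)I(s_k)$. Finally, \eqref{cell} gives $S_{k+1}^{1/2}\ge I(s_{k+1})^{1/2}-(\sum_{j>k}D_j^2)^{1/2}$.
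\end{proof}

\subsection{Construction of the feedback}

\begin{proposition}\label{feedback}
Let $\Lambda\ge1$, $\gamma_0>0$ and $0<\eps<\eps_1<1$. Set
\[
N_j^2=F_j^2+\Lambda^2D_j^2,\qquad \vartheta=(\eps_1^2+4\eps_1\Lambda^{-2})^{1/2}.
\]
Assume that $\gamma_0\vartheta<1$. Assume also that, for all $k\ge k_0$ and all free solutions,
\begin{gather}
\sum_{j\ge k}N_j^2\le\gamma_0^2S_{k+1},\label{S}\\
s_k\le2s_{k+1},\qquad\eps+2\bigl(\exp(\|p\|_\infty\ell_k/s_{k+1}^2)-1\bigr)\le\eps_1.\label{slow}
\end{gather}
Then some linear feedback satisfies \eqref{main} for all $y_0$, all square integrable sources supported in $\omega\cap\{p=\kappa\}$ and all pointwise errors of size $\eps$. If $p\equiv\kappa$, the errors need not be pointwise.
\end{proposition}

\begin{proof}
\emph{Step 1: definition of $\mathcal L_k$.} Put $\mathcal L_k=0$ for $k<k_0$. Choose $\gamma>\gamma_0$ with $\gamma\vartheta<1$. For $k\ge k_0$, define two quadratic forms on the space of free solutions:
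\[
Q_k=S_k-\gamma^{-2}\sum_{j\ge k}N_j^2,\qquad
Q_k^-=Q_k-\ell_k\|f(\sigma_k)\|^2=Q_{k+1}-\gamma^{-2}N_k^2.
\]
By \eqref{S} and \eqref{wobs}, there is $c_k>0$ such that
\[
Q_k(u)\ge Q_k^-(u)\ge(\gamma_0^{-2}-\gamma^{-2})I(s_k)\ge c_k\|u(s_k)\|^2 .
\]
Let $X_k$ be the completion of the space of free solutions for the norm $Q_k^{1/2}$. The form $Q_k^-$ and the maps $u\mapsto u(s_k)$ and $O_k:u\mapsto f(\sigma_k)$ extend continuously to $X_k$. Given $v\in L^2(\Omega)$, the Riesz theorem provides a unique $\varphi\in X_k$ such that $Q_k(\varphi,u)=\langle v,u(s_k)\rangle$ for all $u$. We define
\[
\mathcal L_kv=-\ell_k\,e^{-p/\sigma_k}O_k\varphi .
\]
This operator is linear and bounded.

\emph{Step 2: a dissipation inequality.} Along a closed-loop trajectory, let $\varphi$ correspond to $v=y(t_k)$, and set
\[
g_k=e^{p/\sigma_k}h_k,\qquad G_k=\ell_k^{-1/2}\|g_k\|,\qquad
\mathcal V_k=Q_k(\varphi)=\sup_u\bigl(2z_k(u)-Q_k(u)\bigr).
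\]
Then $z_k(u)+\langle g_k,f(\sigma_k)\rangle=Q_k^-(\varphi,u)$ and $Q_k^-(\varphi)=\mathcal V_k-G_k^2$. Put $\hat g_k=e^{p/\sigma_k'}(h_k+e_k)$. Identity \eqref{dual} becomes $z_{k+1}(u)=Q_k^-(\varphi,u)+\pi_k(u)$, where
\[
\pi_k(u)=\langle\hat g_k-g_k,f(\sigma_k')\rangle+\langle g_k,f(\sigma_k')-f(\sigma_k)\rangle+\int_{\Delta_k}\langle e^{\kappa/t}d(T-t),f(t)\rangle\dd t.
\]
Under either assumption on the errors, $\|e^{p/\sigma_k}e_k\|\le\eps\|g_k\|$. So \eqref{slow} gives $\|\hat g_k-g_k\|\le\eps_1\|g_k\|$. Let
\[
b_k^2=\int_{t_k}^{t_{k+1}}e^{2\kappa/(T-t)}\|d(t)\|^2\dd t .
\]
Using \eqref{cell} and $|\sigma_k'-\sigma_k|\le\eps_1\ell_k$, we find
\[
|\pi_k(u)|\le\eps_1G_k(F_k+D_k)+\sqrt{\eps_1}\,G_kD_k+b_kF_k\le(\vartheta G_k+b_k)N_k.
\]
Since $Q_{k+1}=Q_k^-+\gamma^{-2}N_k^2$ and $Q_k^-\ge0$, completing the two squares gives
\[
\mathcal V_{k+1}\le Q_k^-(\varphi)+\gamma^2(\vartheta G_k+b_k)^2\le\mathcal V_k-cG_k^2+Cb_k^2,
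\]
where $c>0$ because $\gamma\vartheta<1$. We also have $G_n^2\le\mathcal V_n$ and $\mathcal V_{k_0}\le C\|y(t_{k_0})\|^2$. Summation yields
\begin{equation}\label{diss}
\mathcal V_n+\sum_{k=k_0}^nG_k^2\le C\Bigl(\|y_0\|^2+\int_0^{t_n}e^{2\kappa/(T-t)}\|d(t)\|^2\dd t\Bigr),\qquad n\ge k_0.
\end{equation}

\emph{Step 3: energy and final state.} Let $w_n=e^{-2\kappa/s_n}$, which decreases to zero. Multiply \eqref{diss} by $w_n-w_{n+1}$ and sum over $n$. Since $\sum_{t_n>t}(w_n-w_{n+1})\le e^{-2\kappa/(T-t)}$, we obtain
\[
\mathcal E(h)\le\sum_{k\ge k_0}w_kG_k^2\le C(\|y_0\|^2+\|d\|_2^2).
\]
In particular $\sum_k\|h_k\|\le(T\mathcal E(h))^{1/2}<\infty$. By \eqref{mild}, $\|y(t)\|\le C(\|y_0\|+\|d\|_2)$, and $y(t)$ has a limit as $t\to T^-$.

Next, $z_n(u)^2\le\mathcal V_nQ_n(u)$ and $Q_n(u)\le S_n\le Cs_nw_n\|u_0\|^2$. Hence \eqref{diss} gives
\[
\|e^{s_nA}y(t_n)\|^2\le Cs_nw_n\mathcal V_n\le Cs_n(\|y_0\|^2+\|d\|_2^2).
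\]
The limit of $y(t)$ is therefore zero.

\emph{Step 4: rate of decay.} Put
\[
Y(s)=\|y(T-s)\|,\qquad R(s)=\sum_{\tau_k'>T-s}\|h_k+e_k\|+\int_{T-s}^T\|d(t)\|\dd t.
\]
Since $y(T^-)=0$, we have $\|e^{2sA}y(T-2s)\|\le CR(2s)$. Formula \eqref{mild} and the inequality $\|e^{sA}v\|^2\le\|e^{2sA}v\|\,\|v\|$ then give
\begin{equation}\label{rec}
Y(s)\le C\bigl(R(2s)Y(2s)\bigr)^{1/2}+CR(2s),\qquad0<s\le T/2.
\end{equation}
The nonzero impulses counted in $R(s)$ have $s_k\le2s$.

If $d=0$, then \eqref{diss} gives $R(s)\le Ce^{-\kappa/(2s)}\|y_0\|$. By \eqref{rec}, $Y(s)\le Ce^{-\kappa/(8s)}\|y_0\|=Ce^{-K/s}\|y_0\|$.

If $y_0=0$, the energy bound gives $R(s)\le C\sqrt s\,\|d\|_2$. By \eqref{rec}, $Y(s)\le\frac12Y(2s)+C\sqrt s\,\|d\|_2$. Iteration gives $Y(s)\le C\sqrt s\,\|d\|_2$.

For a general trajectory, write $e_k=E_kh_k$ with $E_k$ linear on $L^2(\omega)$ and $\|E_k\|\le\eps$. For pointwise errors, take $E_k$ to be a multiplication operator. Once the $E_k$ and $\tau_k'$ are frozen, the closed loop is linear in $(y_0,d)$, and all its trajectories have admissible errors. Adding the two cases above proves \eqref{main}.
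\end{proof}

\subsection{Proof of the positive parts of Theorems \ref{thmA} and \ref{thmC}}

Assume (i) of Theorem \ref{thmA}, and take $p\equiv\kappa$ and $\Lambda=1$. Lemma \ref{sampling} and the first bound of Lemma \ref{dense}, with $\nu=3$, give \eqref{S} for some $\gamma_0$ and all large $k$. Choose $\eps_1$ so small that $\gamma_0\vartheta<1$, and set $\eps=\eps_1/2$. Condition \eqref{slow} holds for large $k$, because $\ell_k/s_k^2\to0$. Proposition \ref{feedback} gives (ii). Clearly (ii) implies (iii).

Now let $\eps\in(0,1)$ be prescribed. Fix $\eps_1\in(\eps,1)$, and then $\Lambda$ so large that $\vartheta<1$. Take either $p\equiv\kappa$ and $\nu=3$, or the weight of Lemma \ref{shaped} and $\nu=2$. Suppose that $\ell_k\le\eta s_k^\nu$ for large $k$, with $\eta$ small. Lemma \ref{dense} gives \eqref{S} with
\[
\gamma_0^2=\frac{1+C\Lambda^2\eta^2}{1-C\eta}.
\]
If $\eta$ is small enough, then $\gamma_0\vartheta<1$, and \eqref{slow} holds for large $k$. Proposition \ref{feedback} now proves the last sentence of Theorem \ref{thmA} when $\nu=3$, and Theorem \ref{thmC}(a) when $\nu=2$. \qed

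\begin{remark}
The feedback of Theorem \ref{thmA} also handles unknown reaction terms in $\omega$. Suppose that, along a trajectory, $\|d(t)\|\le C_1(1+\|y(t)\|)$ for some constant $C_1$. By causality, \eqref{main} gives $\|y(t)\|^2\le C\|y_0\|^2+C\int_0^t\|d\|^2$. Gronwall's lemma shows that $d$ is bounded, and so $y(t)\to0$.
\end{remark}

\section{Necessity of the conditions on the sampling times}\label{sec4}

We construct free solutions that stay bounded in $\omega$ up to time $s$ and then grow rapidly there, on the time scale $s^3$.

\begin{proposition}\label{needle}
There are $s_*,c_0,C_0>0$, depending only on $A$ and $\omega$, such that for every $s\in(0,s_*]$ some free solution $u$ satisfies
\begin{align}
\|u(t)\|_\omega&\le C_0\Bigl(\frac ts\Bigr)^3\Bigl(1+\frac{s-t}{s^3}\Bigr)^{-2},&&0<t\le s,\label{N1}\\
\|u(t)\|_\omega&\ge\exp\Bigl(c_0\sqrt{\frac{t-s}{s^3}}\Bigr),&&s+C_0s^3\le t\le2s.\label{N2}
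\end{align}
\end{proposition}

\begin{proof}
We take $s_*\le1/2$ throughout.

\emph{Step 1: a wave front entering $\omega$.} Let $\rho$ be the signed distance to $\Sigma=\partial\omega\cap\Omega$ in the metric $a^{-1}\dd x^2$, positive in $\omega$. Fix $r_0>0$ so small that the collar $\{|\rho|\le5r_0\}$ is compact in $\Omega$ and $\rho$ is smooth near it. There $a|\nabla\rho|^2=1$. Let $m>0$ solve the transport equation
\[
2a\nabla\rho\cdot\nabla m+m\dv(a\nabla\rho)=0\quad\text{in the collar},\qquad m=1\quad\text{on }\Sigma,
\]
and put $m_1=\dv(a\nabla m)+Vm$. For $|r|\le r_0$, define
\[
W_0(r)=m\one_{\{r-r_0<\rho<r\}},\qquad
W_1(r)=\int_{-r_0}^r\frac{\sin((r-r')\sqrt{-A})}{\sqrt{-A}}\bigl(m_1\one_{\{r'-r_0<\rho<r'\}}\bigr)\dd r'.
\]
The equations for $\rho$ and $m$ give $(\partial_r^2-A)W_0=-m_1\one_{\{r-r_0<\rho<r\}}$ in the sense of distributions. Since $W_0(r)$ has compact support in $\Omega$, the sum $W=W_0+W_1$ satisfies
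\begin{equation}\label{wave}
\partial_r^2\langle W,\phi_j\rangle=-\lambda_j\langle W,\phi_j\rangle\qquad\text{for all }j.
\end{equation}
By finite speed of propagation, $W_1(r)$ is supported in $\{-4r_0\le\rho\le r\}$. This uses only the smooth coefficients in the collar, which the wave does not leave. Also, $W_1$ is $C^1$ with values in $L^2(\Omega)$. Hence $\|W_1(r)\|_\omega\le Cr$ for $0\le r\le r_0$.

Extend $W$ to $\R$ by the relation $W(r+r_0)+W(r-r_0)=2\cos(r_0\sqrt{-A})W(r)$. Then \eqref{wave} holds on $\R$, we have $\|W(r)\|\le Ce^{C|r|}$, and
\begin{equation}\label{front}
\one_\omega W(r)=0\quad(-r_0\le r\le0),\qquad
\bigl\|W(r)-m\one_{\{0<\rho<\min(r,r_0)\}}\bigr\|_\omega\le Cre^{Cr}\quad(r\ge0).
\end{equation}

\emph{Step 2: passage to the parabolic equation.} For $\re\xi>0$ and $0<t\le1$, set
\[
v(t,\xi)=t^{-1/2}\int_\R e^{-(r+2\sqrt\xi)^2/(4t)}W(r)\dd r.
\]
For real $\xi>0$, equation \eqref{wave} gives Kannai's formula $v(t,\xi)=2\sqrt\pi\,e^{tA}W(-2\sqrt\xi)$. By \eqref{front}, $\one_\omega v=v^++v^-$, where $v^+$ is the contribution of $r\ge0$ and $v^-$ that of $r\le-r_0$.

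Put $\xi_0=r_0^2/400$. If $\re\xi>0$, $|\xi|\le4\xi_0$ and $r\le-r_0$, then $\re(r+2\sqrt\xi)^2\ge r^2/2$. For such $\xi$ we therefore have
\begin{equation}\label{vminus}
\|v^-(t,\xi)\|\le Ce^{-r_0^2/(10t)}=Ce^{-40\xi_0/t}.
\end{equation}

Let $\Pi(t,r)=(4\pi)^{-1/2}rt^{-3/2}e^{-r^2/(4t)}$. Taking Laplace transforms in $t$, one checks that
\[
t^{-1/2}e^{-(r+2\sqrt\xi)^2/(4t)}=\int_0^t\Pi(t-t',r)\,t'^{-1/2}e^{-\xi/t'}\dd t'\qquad(r,\xi>0).
\]
Thus, for $\xi>0$,
\begin{equation}\label{vplus}
v^+(t,\xi)=\int_0^t\mathsf k(t-t')\,t'^{-1/2}e^{-\xi/t'}\dd t',\qquad
\mathsf k(t)=\int_0^\infty\Pi(t,r)\one_\omega W(r)\dd r.
\end{equation}
By \eqref{front}, for $0<t\le1$,
\begin{equation}\label{kernel}
\bigl\|\mathsf k(t)-m\one_{\{0<\rho<r_0\}}(\pi t)^{-1/2}e^{-\rho^2/(4t)}\bigr\|\le C,
\qquad\text{and so}\qquad\|\mathsf k(t)\|\le Ct^{-1/4}.
\end{equation}

\emph{Step 3: definition of $u$.} Consider the entire function
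\[
\Phi(z)=\Bigl(\frac{\sinh(\sqrt z/6)}{\sqrt z/6}\Bigr)^6=\sum_{n\ge0}c_nz^n.
\]
It is an average of the functions $\cosh(\theta\sqrt z)$ with $|\theta|\le1$, so $0\le c_n\le1/(2n)!$. We have $|\Phi(z)|\le C(1+|z|)^{-3}$ for $z\le0$, and $\Phi(z)\ge e^{\sqrt z/2}$ for large $z>0$. Fix a Gevrey function $\psi\ge0$ of integral $1$, supported in $[2\xi_0,3\xi_0]$, with $|\psi^{(n)}|\le C^{n+1}n!^{3/2}$. Define
\[
u(t)=s^{-7/4}\sum_{n\ge0}c_n\Bigl(\frac{\xi_0^2}s\Bigr)^n\int\psi(\xi)\,\partial_\xi^n\bigl[e^{\xi/s}v(t,\xi)\bigr]\dd\xi.
\]
The series $\sum_nc_n(-\xi_0^2/s)^n\psi^{(n)}$ converges uniformly. Integration by parts and Kannai's formula therefore show that $u$ is a free solution with initial datum in $L^2(\Omega)$.

Write $\one_\omega u=u^++u^-$, according to the splitting of $\one_\omega v$. Apply Cauchy's estimate on discs of radius $\xi_0$, together with \eqref{vminus} and $c_nn!\le1/n!$. This gives
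\begin{equation}\label{uminus}
\|u^-(t)\|\le Cs^{-7/4}e^{5\xi_0/s-40\xi_0/t}\le Ce^{-20\xi_0/t}\le Ct^7,\qquad0<t\le2s.
\end{equation}
From \eqref{vplus} we get
\begin{equation}\label{uplus}
u^+(t)=s^{-7/4}\int_0^t\mathsf k(t-t')\Psi(t')\dd t',\qquad
\Psi(t)=t^{-1/2}\,\Phi\Bigl(\xi_0^2\frac{t-s}{s^2t}\Bigr)\int\psi(\xi)e^{\xi(1/s-1/t)}\dd\xi.
\end{equation}
The interchange of sum and integrals is justified by $\sum_nc_n|z|^n\le e^{\sqrt{|z|}}$.

\emph{Step 4: the two estimates.} For $t'\le s$ we have $1/t'-1/s\ge s/t'-1$. The decay of $\Phi$ on the negative axis then gives
\begin{equation}\label{Psi}
|\Psi(t')|\le Cs^{-1/2}\Bigl(\frac{t'}s\Bigr)^3\Bigl(1+\frac{s-t'}{s^3}\Bigr)^{-3}.
\end{equation}
Let $t=s-Xs^3\in(0,s]$. By \eqref{kernel}, \eqref{uplus} and \eqref{Psi},
\[
\|u^+(t)\|\le C\Bigl(\frac ts\Bigr)^3\int_0^\infty z^{-1/4}(1+X+z)^{-3}\dd z\le C\Bigl(\frac ts\Bigr)^3(1+X)^{-9/4}.
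\]
Since $1+X\le2s^{-2}$, this and \eqref{uminus} prove \eqref{N1}.

Now let $t=s+Xs^3\le2s$ with $X\ge1$. By \eqref{Psi}, the times $t'\le s$ contribute to \eqref{uplus} a term of norm at most $C$. On $[s,t]$ the function $\Psi$ is positive, and on the upper half of this interval $\Psi\ge(2s)^{-1/2}\Phi(\xi_0^2X/4)$.

Let $\chi=\one_{\{0<\rho<\sqrt{t-s}\}}$, so that $\|\chi\|\le C(t-s)^{1/4}$. If $s_*$ is small, \eqref{kernel} gives
\[
\langle\mathsf k(t''),\chi\rangle\ge2c-Cs^{1/4}\ge c\qquad\text{for }0<t''\le t-s,
\]
with $c>0$ independent of $s$ and $t$. Testing the contribution of $[s,t]$ against $\chi/\|\chi\|$, we conclude that
\[
\|u(t)\|_\omega\ge c\,s^{-9/4}(t-s)^{3/4}\,\Phi(\xi_0^2X/4)-C=cX^{3/4}\Phi(\xi_0^2X/4)-C.
\]
This proves \eqref{N2} once $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thmB} and end of the proof of Theorem \ref{thmA}}

Here $\tau_k'=\tau_k$. For large $k$, let $u_k$ be the solution given by Proposition \ref{needle} for $s=\sigma_k-\ell_k/4$. Note that $s_{k+1}<s<\sigma_k\le2s$. Put $c=c_0/(2\sqrt8)$. If $M_k$ is large, \eqref{N2} gives
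\begin{equation}\label{big}
\|u_k(t)\|_\omega\ge e^{2c\sqrt{M_k}}\qquad\text{for }t\in\Delta_k^*:=[\sigma_k-\ell_k/8,\sigma_k].
\end{equation}
Define $\psi_k(t)=\one_\omega u_k(t)/\|u_k(t)\|_\omega$ for $t\in\Delta_k^*$, and $\psi_k(t)=0$ otherwise.

The function $\Theta(t)=(1+(s-t)/s^3)^{-2}$ increases on $(0,s)$. Comparing with its integrals over the intervals $(\sigma_j,s_j)$, we get $\sum_{j>k}\ell_j\Theta(\sigma_j)\le2s^3$. Hence \eqref{N1} yields
\begin{equation}\label{sum2}
\sum_{j>k}\ell_j\|u_k(\sigma_j)\|_\omega^2\le Cs_k^3.
\end{equation}
If $M_j\ge1$ for all $j>k$, then $\sigma_j^3\le\ell_j$, and \eqref{N1} also yields
\begin{equation}\label{sum1}
\sum_{j>k}\|u_k(\sigma_j)\|_\omega\le C.
\end{equation}

We test a given strategy against perturbations indexed by an infinite sequence of signs $\zeta_k=\pm1$, where $\zeta_k$ enters only during $(t_k,t_{k+1})$. Two observations will be used.

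First, $h_j$ depends only on the signs $\zeta_k$ with $k<j$. Thus $\mathcal E(h)$ and $\sup_j\|h_j\|$ are lower semicontinuous on the compact space of sign sequences. If one of them is finite everywhere, Baire's theorem shows that it is bounded on a \emph{cylinder}, that is, on a set obtained by fixing finitely many signs.

Second, suppose that two sign sequences differ only at the index $k$, and that both trajectories tend to zero. The trajectories agree up to time $t_k$ and have the same $h_k$. Mark the second by a tilde. In the constructions below, the sources agree outside $(t_k,t_{k+1})$. Summing \eqref{dual} with $u=u_k$ therefore gives
\begin{equation}\label{flip}
\Bigl|\langle e_k-\tilde e_k,u_k(\sigma_k)\rangle+\int_{\Delta_k}\langle(d-\tilde d)(T-t),u_k(t)\rangle\dd t\Bigr|
\le\sum_{j>k}\|h_j+e_j-\tilde h_j-\tilde e_j\|\,\|u_k(\sigma_j)\|_\omega.
\end{equation}

\begin{proof}[Proof that \textup{(iii)} implies \textup{(i)} in Theorem \ref{thmA}]
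Suppose that (iii) holds and that $(M_k)$ is unbounded. Choose an infinite set $\mathcal K$ of indices for which \eqref{big} holds and $\sum_{k\in\mathcal K}1/M_k<\infty$. The sources
\[
d(T-t)=\sum_{k\in\mathcal K}\zeta_k(M_k\ell_k)^{-1/2}\psi_k(t)
\]
are square integrable. So $\mathcal E(h)$ is finite for all signs, and it is bounded on some cylinder. For large $k\in\mathcal K$, we can change $\zeta_k$ without leaving that cylinder. Since $\ell_k/M_k=s_k^3$, estimates \eqref{big}, \eqref{flip} and \eqref{sum2}, with the Cauchy--Schwarz inequality, give
\[
\tfrac14s_k^{3/2}e^{2c\sqrt{M_k}}\le Cs_k^{3/2}.
\]
This is impossible, because $M_k\to\infty$ along $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Put $\eps_k=e^{-c\sqrt{M_k}}$. Enlarge $k_0$ so that \eqref{big}, \eqref{sum1} and $\eps_k\le1/2$ hold for $k\ge k_0$. All perturbations vanish before $t_{k_0}$.

(a) For $k\ge k_0$, take $e_k=\zeta_k\eps_k\|h_k\|\psi_k(\sigma_k)$. Suppose that $y(t)\to0$ for every choice of signs. The jumps $h_k+e_k$ then tend to zero, so $\sup_k\|h_k\|<\infty$. Hence there is a cylinder on which the impulses are uniformly bounded. Let $H_k$ be the maximum of $\|h_k\|$ over this cylinder.

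For large $k$, choose a sign sequence in the cylinder that attains $H_k$, and change $\zeta_k$. By \eqref{big}, \eqref{flip} and \eqref{sum1},
\[
2e^{c\sqrt{M_k}}H_k\le4C\sup_{j>k}H_j.
\]
Thus $H_k\le\frac12\sup_{j>k}H_j$ for all $k\ge k_1$, with $k_1$ large. Since $(H_k)$ is bounded, taking the supremum over $k\ge k_1$ shows that $H_k=0$ for $k\ge k_1$. This contradicts Lemma \ref{uc}.

(b) Take $d(T-t)=\sum_{k\ge k_0}\zeta_k\eps_k\ell_k^{-1}\psi_k(t)$. If $y(t)\to0$ for every choice of signs, the impulses are again uniformly bounded on a cylinder. Estimates \eqref{big}, \eqref{flip} and \eqref{sum1} then give $\frac14e^{c\sqrt{M_k}}\le C$ for all large $k$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmC}(b)}

Fix a ball $U\Subset\Omega\setminus\overline\omega$. By Lemma \ref{uc}, there is $u_0$ supported in $U$ with $z_0(u)=\langle e^{TA}y_0,u_0\rangle\ne0$. We recall the Davies--Gaffney estimate \cite{Da} for this solution. Let $\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ equal $1$ on $U$. For $\theta>0$, the function $w=e^{-\theta\chi}u$ satisfies
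\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2=-\fq(w)+\theta^2\int_\Omega a|\nabla\chi|^2w^2\dd x\le(\delta+C\theta^2)\|w\|^2.
\]
Hence $\|u(t)\|_\omega\le e^{\delta t+C\theta^2t-\theta}\|u_0\|$. The choice $\theta=1/(2Ct)$ gives $\|u(t)\|_\omega\le e^{\delta T}e^{-c/t}\|u_0\|$, where $c>0$ depends only on $A$ and $\omega$.

Write $z_k=z_k(u)$ and $m_k=\langle h_k,u(\sigma_k)\rangle$. With $e_k=\pm\eps h_k$, identity \eqref{dual} reads $z_{k+1}=z_k+m_k\pm\eps m_k$. At each step choose the sign so that
\[
|z_{k+1}|=|z_k+m_k|+\eps|m_k|\ge\eps|z_k|.
\]
Then $|z_k|\ge\eps^k|z_0|$ for all $k$.

By assumption there is $\varkappa<c/\log(1/\eps)$ such that $s_j\le\varkappa/j$ for large $j$. Suppose that $y(t)\to0$. Then the delivered impulses are bounded and $z_k\to0$. For large $k$ this gives
\[
\eps^k|z_0|\le|z_k|\le C\sum_{j\ge k}e^{-cj/\varkappa}\le Ce^{-ck/\varkappa},
\]
which contradicts the choice of $\varkappa$. \qed

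\section{Conclusions and possible extensions}

Under (D) or (H), the condition $t_{k+1}-t_k=O((T-t_k)^3)$ characterizes the sampling times for which impulses of finite energy can reject every square integrable source in the control region. The threshold does not depend on the dimension, the degeneracy or the singular potential. The proof of sufficiency uses only that $A$ is self-adjoint and bounded above, together with the inequality of Lemma \ref{obs} for $U=\omega$. It therefore applies to any other equation with these properties. The proof of necessity uses the regularity of $\partial\omega$.

Several questions are not settled here. For errors in the impulses alone, Theorems \ref{thmA} and \ref{thmB} do not cover sequences for which $(M_k)$ is unbounded without tending to infinity. At the critical rates $k^{-1/2}$ and $k^{-1}$, we have not computed the largest admissible error. Finally, our feedback uses exact measurements of the whole state. It would be interesting to find the corresponding threshold when the state is measured only in a subdomain.

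\end{document}
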